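# THE ACCELERATED BALL-PICARD METHOD: OPTIMAL COMPLEXITY OF NONEXPANSIVE FIXED-POINT PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Ball-Picard step inspects a nonexpansive operator on one ball of radius $t$. We ask how many such balls are needed to reach a fixed-point residual $\varepsilon$ from distance $R$, in the worst case over convex domains and operators, when $\varepsilon\le t\le R/18$. In a $q$-uniformly convex space in which $\ell_q$ is finitely representable, the answer is
$$\min\Big\{\Big(\frac Rt\log\frac R\varepsilon\Big)^{q/(q+1)},\ \Big(\frac Rt\Big)^q\Big\},$$
up to constants depending on the space. This covers all infinite-dimensional $L_r$ spaces and Schatten classes with $1<r<\infty$, where $q=\max\{2,r\}$. The first term is attained by a new accelerated method and the second by the plain Ball-Picard method. Neither can be improved by randomization. If $\ell_1$ is finitely representable in the space, the deterministic complexity is instead of order $(R/t)\log(2t/\varepsilon)$. For smooth operators in both classes of spaces, we also determine the deterministic complexity of methods using derivatives of any fixed order, up to a doubly logarithmic factor. Only oracle calls are counted.

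**Keywords.** Ball-Picard method, nonexpansive operator, ball oracle, uniform convexity, oracle complexity, higher-order method.

*2020 Mathematics Subject Classification:* 47H09, 47J26, 46B20, 90C60.

## 1. Introduction

The Ball-Proximal Point Method of Gruntkowska, Li, Rane and Richtárik [9] repeatedly minimizes a convex function over the ball $B_t(x_k)$ of radius $t$ about the current point. Moudafi [14] adapted it to a nonexpansive operator $T$ on a convex subset of a Hilbert space, through the *Ball-Picard step*
$$x_{k+1}\in\operatorname{Fix}\big(\operatorname{Proj}_{B_t(x_k)}\circ T\big).\tag{1.1}$$
From distance $R$, an exact fixed point is found after at most $1+(R/t)^2$ steps.

El Amri and Moudafi [7] carried this guarantee to Bregman resolvents and asked about general nonexpansive operators outside Euclidean geometry. For Bregman-nonexpansive operators, the inequality missing in [7, Section 7] follows from the three-point identity:
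$$\langle\nabla h(Tx)-\nabla h(x),x-x^*\rangle=D_h(x^*,Tx)-D_h(x^*,x)-D_h(x,Tx)\le0 .$$
This says nothing about operators that are nonexpansive for a non-Euclidean *norm*, nor about whether (1.1) uses its balls efficiently. We take up these two questions. How many balls does it take to solve a nonexpansive fixed-point problem, and how does the answer depend on the space?

The closest sharp results are Euclidean. For convex minimization, Carmon et al. [4] showed that $(R/t)^{2/3}$ balls are necessary and sufficient, up to logarithms. Richtárik and Li [18] showed that the quadratic termination bound is sharp for the particular iteration of [9]. For general norms, Gruntkowska and Richtárik [10] proved linear convergence of function values and observed that distances to a minimizer can increase. For smooth Euclidean monotone problems, the optimal exponent $2/(3p-1)$ of $p$th-order methods was recently found in [11, 21, 22], and Jiang and Yoon [11] also treat nonexpansive operators. Those proofs use the inner product. In general normed spaces, the benchmark is the $O(R/\varepsilon)$ bound for Halpern-type iterations [19, 12].

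We prove three results. In the first two, $N$ is the optimal worst-case number of balls and $\varepsilon\le t\le R/18$.

First, if the space is $q$-uniformly convex and $\ell_q$ is finitely representable in it, then
$$N\asymp\Phi_q:=\min\Big\{\Big(\frac Rt\log\frac R\varepsilon\Big)^{q/(q+1)},\ \Big(\frac Rt\Big)^q\Big\}\tag{1.2}$$
(Theorems 3.3 and 4.2). Thus (1.1) is optimal among all methods for exact solutions, while approximate solutions can require far fewer than the $R/t$ balls needed to walk to a fixed point. No logarithm is lost in (1.2). To our knowledge, this dependence on the accuracy is new even in Hilbert space.

Second, $N\lesssim(R/t)\log(2t/\varepsilon)$ in every Banach space. This is optimal for deterministic methods whenever $\ell_1$ is finitely representable in the space (Theorem 4.4). Among Banach lattices, the existence of an equivalent norm permitting acceleration therefore characterizes superreflexivity (Corollary 4.5).

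Third, for smooth operators whose derivatives up to order $p-1$ are available, the optimal power of $1/\varepsilon$ is
$$\frac1{p+(p-1)/q}$$
in the first class of spaces and $1/p$ in the second (Theorem 5.2).

All accelerated bounds come from Lemma 3.2. It joins a given point to the exact value of a resolvent by a discrete path whose second differences are small in $\ell_q$. Linear extrapolation predicts each point of the path, and (1.1) corrects the prediction at a cost proportional to the $q$th power of the error.

## 2. Preliminaries

Let $X$ be a nonzero real Banach space, $C\subset X$ a nonempty closed convex set, and $T:C\to C$ nonexpansive. Put $A=I-T$. We write $|\cdot|_r$ for the $\ell_r$ norm on $\mathbb R^d$.

**Definition 2.1.** A *ball call* at $y\in C$ returns the restriction of $T$ to $C\cap B_t(y)$. A method knows $X,C,x_0,R,t,\varepsilon$, chooses its calls adaptively, and may compute freely between them. The *ball complexity* $N_X(R,t,\varepsilon)$ is the least $N\le\infty$ with the following property. For every $C$ and $x_0\in C$, some deterministic method returns $x\in C$ with $\|Ax\|\le\varepsilon$ within $N$ calls, for every $T$ having a fixed point in $B_R(x_0)$.

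Our lower bounds hold for this strong oracle. Our methods need less: they only take Ball-Picard steps for convex combinations of $T$ with a constant map, and evaluate $T$. If $\varepsilon<R$, at least one call is needed, as the constant maps $x_0\pm Ru$ with $\|u\|=1$ show. This remains true for randomized methods that succeed with probability $2/3$.

**Definition 2.2.** For $2\le q<\infty$, the space $X$ is *$q$-uniformly convex* if, for some $\kappa\in(0,1]$,
$$\|u\|^q+\kappa\|v\|^q\le\tfrac12\big(\|u+v\|^q+\|u-v\|^q\big)\qquad(u,v\in X).$$

Let $z,z'\in C$ and $s\ge0$, and set $u=z-z'$ and $v=s(Az-Az')$. In any Banach space,
$$\|u+v\|=\|(1+s)u-s(Tz-Tz')\|\ge\|u\|.\tag{2.1}$$
In a $q$-uniformly convex space, apply Definition 2.2 to $(u+v/2,v/2)$ and use $\|u+v/2\|\ge\|u\|$. With $K=(2^{q-1}/\kappa)^{1/q}\ge1$, this gives
$$\|u\|^q+K^{-q}\|v\|^q\le\|u+v\|^q.\tag{2.2}$$
This is a quantitative form of the strong nonexpansiveness of resolvents, due to Bruck and Reich [3].

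For $x\in C$ and $\lambda\ge0$, the equation $z+\lambda Az=x$ has a unique solution $J_\lambda x\in C$, by the contraction principle. Inequality (2.1) gives
$$\|z-J_\lambda x\|\le\|z-x+\lambda Az\|\qquad(z\in C).\tag{2.3}$$
In particular, $J_\lambda x$ is continuous in $\lambda$, and $\|J_\lambda x-x^*\|\le\|x-x^*\|$ for $x^*\in\operatorname{Fix}T$.

We also use the Halpern iteration $x_{k+1}=\frac2{k+2}x_0+\frac k{k+2}Tx_k$, with the estimate of Sabach and Shtern [19]. If $\|x_0-x^*\|\le R$, the iterates stay in $B_R(x^*)$. The numbers $d_k=\|x_{k+1}-x_k\|$ satisfy $d_0=0$ and $(k+1)(k+2)d_k\le k(k+1)d_{k-1}+4R$. Hence
$$\|Ax_k\|\le d_k+\frac{4R}{k+2}\le\frac{8R}{k+2}.\tag{2.4}$$

### 2.1. Standing assumptions

- **(H0)** *Throughout.* The objects $X,C,T$ are as above, $x_0\in C$, and $T$ has a fixed point $x^*\in B_R(x_0)$.
- **(H1$_q$)** *For acceleration.* The space $X$ is $q$-uniformly convex. We let (H1$_\infty$) denote the empty condition, with $K=2$ and $1/q=0$.
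- **(H2$_r$)** *For lower bounds.* The space $\ell_r$ is finitely representable in $X$. That is, for every $d$ and $\gamma\in(0,1)$, there is a linear copy of $\mathbb R^d$ in $X$ on which $\gamma\|x\|\le|x|_r\le\|x\|$.
- **(H3)** *For higher-order methods.* An integer $p\ge2$ and a number $\Lambda>0$ are given. The operator $T$ extends to a $C^{p-1}$ map near $C$, whose Taylor polynomials $P_y$ of degree $p-1$ satisfy $\|Tz-P_yz\|\le\Lambda\|z-y\|^p$ for $y,z\in C$.

Every infinite-dimensional space satisfies (H2$_2$), by Dvoretzky's theorem [6]. For $1<r<\infty$, infinite-dimensional $L_r$ spaces and Schatten classes contain $\ell_r$ isometrically and are $\max\{2,r\}$-uniformly convex [1]. They therefore satisfy (H1$_q$) and (H2$_q$) with $q=\max\{2,r\}$. Condition (H2$_1$) holds in $\ell_1$, $L_1[0,1]$, $c_0$, $\ell_\infty$ and $C[0,1]$.

Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $q$, $K$ and $p$. For $\varepsilon=0$, we read $\Phi_q=(R/t)^q$.

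## 3. The Accelerated Ball-Picard Method

In (1.1) we use the radial projection onto $B_t(x)$, which is a nearest-point map for every norm. If $T$ has a fixed point in the ball, the step selects such a point and the method stops. Each step takes one ball call. The radial projection need not be nonexpansive, so existence requires an argument.

**Proposition 3.1** (the plain method). *Assume (H1$_q$) with $q<\infty$. Then (1.1) is well defined. Started at $y\in C$, it finds a fixed point of $T$ within*
$$1+\big(K\|y-x^*\|/t\big)^q$$
*calls, for every $x^*\in\operatorname{Fix}T$.*

*Proof.* Suppose that $B_t(x)$ contains no fixed point. If $\|J_\lambda x-x\|<t$ for all $\lambda$, then $\|AJ_\lambda x\|\le t/\lambda\to0$. Since $X$ is reflexive, a sequence of these points converges weakly in $C\cap B_t(x)$. Browder's demiclosedness principle [2] states that, in a uniformly convex space, a weak limit of points whose residuals tend to zero is fixed. This is a contradiction.

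By continuity, some $z=J_\lambda x$ therefore has $\|z-x\|=t$. Since $Tz-x=(1+1/\lambda)(z-x)$, this point solves (1.1).

Conversely, any solution $z$ of (1.1) with $z\ne Tz$ satisfies $\|z-x\|=t$ and $x=z+\lambda Az$ for some $\lambda>0$. Inequality (2.2) with $z'=x^*$ yields
$$\|z-x^*\|^q\le\|x-x^*\|^q-(t/K)^q.\tag{3.1}$$
Summing over the nonterminal steps proves the bound. □

The next lemma constructs the path to be followed. Its weights depend on the number of remaining steps, as do those of the dual Halpern methods of [20, 12].

**Lemma 3.2** (a nearly straight path to the resolvent). *Let $x,z_0\in C$, $\mu>0$ and $n\ge1$, and put $Bz=z-x+\mu Az$. The equations*
$$Bz_k+(n-k)(z_k-z_{k-1})=0,\qquad k=1,\dots,n,\tag{3.2}$$
*determine points $z_k\in C$, and $z_n=J_\mu x$. Set*
$$v_0=-Bz_0/n,\qquad v_k=z_k-z_{k-1},\qquad e_k=\|z_k-(z_{k-1}+v_{k-1})\|.$$
*Then $\|v_k\|\le\|Bz_0\|/n$ and $e_k\le2\|Bz_0\|/n$. Under (H1$_q$) with $q<\infty$,*
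$$\sum_{k=1}^n e_k^q\le\Big(\frac{K\|Bz_0\|}{n}\Big)^q.\tag{3.3}$$

*Proof.* Equation (3.2) says that $z_k$ is the fixed point of the contraction
$$S_kz=\frac{x+(n-k)z_{k-1}+\mu Tz}{1+n-k+\mu},\tag{3.4}$$
which maps $C$ into itself. For $k=n$, the equation reads $Bz_n=0$.

We have $Bz_k=-(n-k)v_k$ for all $0\le k\le n$. Subtracting two consecutive identities gives
$$v_{k-1}=v_k+\frac{\mu}{n-k+1}(Az_k-Az_{k-1}).$$
Since $v_k=z_k-z_{k-1}$, inequality (2.1) gives $\|v_k\|\le\|v_{k-1}\|$. Also $e_k=\|v_k-v_{k-1}\|$, which proves the first two bounds. Finally, (2.2) gives
$$K^{-q}e_k^q\le\|v_{k-1}\|^q-\|v_k\|^q,$$
and summation proves (3.3). □

Assume (H1$_q$) with $q<\infty$, and fix integers $m,n\ge1$. The *Accelerated Ball-Picard Method* performs the following stage for $j=1,\dots,m$.

1. Set $x=z_0=x_{j-1}$ and $\mu=2^{j-1}$ in Lemma 3.2.
2. For $k=1,\dots,n$, compute $z_k$ by running (1.1) for $S_k$ until it stops. Start from the point of $C$ nearest to $z_{k-1}+v_{k-1}$.
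3. Set $x_j=z_n$.

**Theorem 3.3.** *Let $0\le\varepsilon\le t\le R/18$.*

*(i) Under (H1$_q$) with $q<\infty$, the accelerated method satisfies $\|Ax_m\|\le4R\,2^{-m}$ and makes at most*
$$1+mn+2\Big(\frac{4K^3R}{nt}\Big)^q\tag{3.5}$$
*calls. Moreover, $N_X(R,t,\varepsilon)\lesssim\Phi_q$.*

*(ii) In every Banach space, $N_X(R,t,\varepsilon)\lesssim(R/t)\log(2t/\varepsilon)$ for $\varepsilon>0$.*

*Proof.* (i) We have $x_j=J_{2^{j-1}}x_{j-1}$. Put $r_j=\|x_j-x_{j-1}\|=2^{j-1}\|Ax_j\|$. All $x_j$ lie in $B_R(x^*)$, so $r_j\le2R$. This proves the residual bound. Telescoping (2.2), with $z'=x^*$, also gives $\sum_jr_j^q\le(KR)^q$.

The quantity $\|Bz_0\|$ is at most $2R$ in stage $1$, and equals $2r_{j-1}$ in stage $j\ge2$. By (3.3), the sum of $e_k^q$ over *all* stages is therefore at most $2(2K^2R/n)^q$.

The inner run for $z_k$ starts within $2e_k$ of $z_k$. A ball call for $T$ supplies one for $S_k$, so Proposition 3.1 bounds the cost of this run by $1+(2Ke_k/t)^q$. One further call gives $Tx_0$, and each later $Tx_j$ is known from the last call of stage $j$. Summation proves (3.5).

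Now take $m=\lceil\log_2(4R/\varepsilon)\rceil$. If $m\le(R/t)^q$, choose
$$n=\Big\lceil\big((R/t)^q/m\big)^{1/(q+1)}\Big\rceil .$$
Then (3.5) is $O\big((mR/t)^{q/(q+1)}\big)=O(\Phi_q)$. If $m>(R/t)^q$ or $\varepsilon=0$, then $\Phi_q\asymp(R/t)^q$ and we use the plain method.

(ii) By (2.4), $O(R/t)$ calls replace $x_0$ by a point of $B_R(x^*)$ with residual at most $t$. From this point, perform the stages with $\mu=2^{j-1}R/t$ and $n=\lceil4R/t\rceil$. As above, $\|Bz_0\|\le4R$ in every stage. Lemma 3.2 gives $z_k\in B_t(z_{k-1})$, so step 2 can be replaced by a single call at $z_{k-1}$. After $m$ stages, the residual is at most $4t\,2^{-m}$. □

## 4. Lower Bounds

We use the resisting-oracle principle of Nemirovski and Yudin [15]: each call should uncover only one link of a hidden chain. Chains were used against ball oracles in [4], and shift operators against fixed-point methods in [16, 11]. The following lemma transfers a chain to $X$.

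**Lemma 4.1.** *Assume (H2$_q$) with $2\le q<\infty$. Let $F:\mathbb R^M\to\mathbb R^M$ be nonexpansive for $|\cdot|_q$, with a fixed point of norm at most $R/3$. Suppose that, for some $a\in[0,1]$ and $\varepsilon_0,\Gamma>0$:*

*(a) $F_1$ depends only on $x_1$. For $i\ge2$, $F_i$ depends only on $x_{i-1},x_i$, and equals $ax_i$ when $|x_{i-1}|,|x_i|\le2t$.*

*(b) $|x-Fx|_q\ge\varepsilon_0$ whenever $x_M\le t$.*

*(c) $|Fx|_q\le\Gamma(1+|x-Fx|_q)$ for all $x$.*

*Then, for each $\varepsilon<\varepsilon_0$, there are $C$ and $x_0$ such that every randomized method making at most $M-1$ calls fails, with probability greater than $1/2$, on some operator satisfying (H0).*

*Proof.* We have $|x-\gamma Fx|_q\ge|x-Fx|_q-(1-\gamma)|Fx|_q$. By (b) and (c), we can thus fix $\gamma\in(2/3,1)$ such that
$$|x-\gamma Fx|_q>\varepsilon\qquad\text{whenever }x_M\le t.\tag{4.1}$$
Put $\rho=|F0|_q/(1-\gamma)$ and take an integer $d>2M^2(\rho/t)^q$. Embed $\mathbb R^{Md}$ in $X$ as in (H2$_q$). Set $C=\{x\in\mathbb R^{Md}:|x|_q\le\rho\}$ and $x_0=0$.

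Split the coordinates into $M$ blocks of size $d$. Choose $j_i$ uniformly in the $i$th block, independently for each $i$. Let $\widehat F$ act as $F$ on coordinates $j_1,\dots,j_M$, and as multiplication by $a$ on the others. Put $T=\gamma\widehat F$. Then $T(C)\subset C$, and
$$\|Tx-Ty\|\le|\widehat Fx-\widehat Fy|_q\le\|x-y\|.$$
Let $\bar x$ be a fixed point of $\widehat F$ with $|\bar x|_q\le R/3$. The $|\cdot|_q$-contraction $T$ has a fixed point $x^*\in C$, and
$$|x^*-\bar x|_q\le\gamma|x^*-\bar x|_q+(1-\gamma)|\bar x|_q.$$
Hence $\|x^*\|\le2R/(3\gamma)\le R$, and (H0) holds.

Consider an auxiliary run in which the $l$th call is answered after replacing $F_i$ by $ax_i$ for all $i>l$. The method may be extended arbitrarily to inconsistent answers. Let $y_1,\dots,y_{M-1}\in C$ be the centers and $y_M\in C$ the output. Each $y_l$ is independent of $j_l,\dots,j_M$, and has at most $(\rho/t)^q$ coordinates of modulus greater than $t$. With probability greater than $1/2$, therefore,
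$$|(y_l)_{j_i}|\le t\qquad\text{for all }l\le i\le M.$$
On this event, (a) shows that every auxiliary answer agrees with $T$ on the whole queried ball. The auxiliary run is then the true run, and its output fails by (4.1). Averaging gives one choice of $j_1,\dots,j_M$ with the required failure probability. □

In the next chain, each link amplifies its input to make up for the part hidden from the oracle. Geometrically decreasing weights keep the map nonexpansive.

**Theorem 4.2.** *Assume (H2$_q$) with $2\le q<\infty$, and let $0\le\varepsilon\le t\le R/18$. Then $N_X(R,t,\varepsilon)\gtrsim\Phi_q$. The same bound holds for randomized methods that succeed with probability at least $2/3$. In particular, (1.2) holds under (H1$_q$) and (H2$_q$).*

*Proof.* For $M\ge1$ and $\theta\in(0,1]$, set
$$g=1+\theta,\qquad s=\frac{2t(2+\theta)}\theta,\qquad w_i=g^{-q(i-1)},$$
$$f(r)=\min\{g(r-2t)_+-2t,\ 2s\}.$$
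For $x\in\mathbb R^M$, with the convention that $x_{i-1}=2s$ when $i=1$, define
$$m_i(x)=\max\{f(x_{i-1}),\min\{x_i,2t\}\},\qquad F_i(x)=(1-w_i)x_i+w_im_i(x).$$
Condition (a) holds with $a=1$. Condition (c) holds because the $m_i$ are bounded. For $r\ge2t$,
$$f(r)=\min\{r+\theta(r-s),\ 2s\}.\tag{4.2}$$
Hence $(2s,\dots,2s)$ is a fixed point, of norm at most $12tM^{1/q}/\theta$.

*Nonexpansiveness.* The map $F$ is continuous and piecewise affine, so it suffices to bound its derivative on each open piece. Let $\mathcal I$ be the set of indices $i$ for which $m_i$ is not identically $x_i$ on that piece. For $i\in\mathcal I$, the function $m_i$ is either constant or $gx_{i-1}$ plus a constant. The second case requires $i\ge2$ and $x_{i-1}>2t$. Then $m_{i-1}$ does not depend on $x_{i-1}$, so $i-1\in\mathcal I$.

Let $u'$ be the image of $u$ under the derivative. For $i\notin\mathcal I$, we have $u_i'=u_i$. For $i\in\mathcal I$, convexity and $w_ig^q=w_{i-1}$ give
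$$|u_i'|^q\le(1-w_i)|u_i|^q+\mathbf 1_{\{i-1\in\mathcal I\}}\,w_{i-1}|u_{i-1}|^q.$$
Summation gives $|u'|_q\le|u|_q$.

*The residual.* Put $\delta_i=|x_i-m_i(x)|$ and $\eta_i=(2s-2t-x_i)_+$, with $\eta_0=0$. If $x_{i-1}\ge3s/2$, then (4.2) and $\theta s/2\ge2t$ give
$$x_i\ge f(x_{i-1})-\delta_i\ge\min\{x_{i-1}+2t,2s\}-\delta_i=2s-\eta_{i-1}-\delta_i.$$
Thus $\eta_i\le\eta_{i-1}+(\delta_i-2t)_+$. If $x_M\le t$, there is a first index $i$ with $x_i<3s/2$. At that index,
$$\frac t\theta\le\frac s2-2t\le\eta_i\le\sum_l(\delta_l-2t)_+\le t^{1-q}\sum_l\delta_l^q.$$
Since every $w_l\ge e^{-q\theta M}$, condition (b) holds with
$$\varepsilon_0=t\,\theta^{-1/q}e^{-q\theta M}.$$

*Choice of parameters.* Write $\beta=R/t$ and $L=\log(R/\varepsilon)$. Fix $c>0$ with $36c^{1/q}\le1$ and $216q^2c<1$. If $c\Phi_q<1$, the trivial bound of one call suffices. Otherwise take
$$M=\lfloor c\Phi_q\rfloor,\qquad\theta=36M^{1/q}/\beta\le1.$$
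The fixed point then has norm at most $R/3$. By Lemma 4.1, it remains to check that $\varepsilon<\varepsilon_0$. This is clear for $\varepsilon=0$.

For $\varepsilon>0$, the bound $M\le c(\beta L)^{q/(q+1)}$ gives
$$q\theta M\le36qcL<\frac L{6q},\qquad\theta\le(L/\beta^q)^{1/(q+1)}.$$
We have
$$\log(\varepsilon_0/\varepsilon)=(L-\log\beta)+\tfrac1q\log(1/\theta)-q\theta M,$$
and the first two terms are nonnegative. If $L\ge2\log\beta$, the first is at least $L/2$. Otherwise $L<2\log\beta\le\beta$, so $\theta\le\beta^{-1/3}$ and the second is at least $L/(6q)$. In both cases $\varepsilon_0>\varepsilon$. □

When $X=\ell_q$, the deterministic bound also holds with $C=X$. In Lemma 4.1, take $\gamma=1$ and choose a new index $j_l$ after $y_l$ is announced, among the coordinates where $y_1,\dots,y_l$ all have modulus at most $t$.

For $\ell_1$ we hide an ordering of the coordinates. The operator preserves mass and order, which is the nonexpansiveness mechanism of Crandall and Tartar [5].

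**Lemma 4.3.** *Assume (H2$_1$). Let $t\le R/18$, $w\in(0,1]$, $M\ge1$ and $\varepsilon<2wt\,e^{-18Mt/R}$. Then $N_X(R,t,\varepsilon)\ge M$. For each $p\ge2$, this remains true for operators satisfying (H3) with $\Lambda=c_pwt^{1-p}$, where $c_p$ depends only on $p$.*

*Proof.* Fix a smooth concave function $\psi_0$ on $\mathbb R$ with $\psi_0(0)=0$, $0\le\psi_0'\le1$ and $\psi_0=1$ on $[2,\infty)$. Put $\psi(r)=t\psi_0(r/t)$ and
$$C=\Big\{x\in\mathbb R^d_+:\sum_ix_i=R/3\Big\}.$$
Label the coordinates according to an ordering to be chosen. With $s_i(x)=x_1+\dots+x_i$ and $s_0=0$, define
$$F_i(x)=x_i-\Big(1-\frac id\Big)\psi(s_i(x))+\Big(1-\frac{i-1}d\Big)\psi(s_{i-1}(x)).$$
This map preserves the sum of the coordinates, and $F0=0$. On $\mathbb R^d_+$, all its partial derivatives are nonnegative, because $1\ge\psi'(s_{i-1})\ge\psi'(s_i)\ge0$. Its Jacobian is therefore column-stochastic. Hence $F$ maps $C$ into itself and is nonexpansive for $|\cdot|_1$.

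Embed $\mathbb R^d$ in $X$ as in (H2$_1$), with $\gamma>2/3$. Let $x_0$ be the barycenter of $C$, and put
$$T=(1-\gamma)x_0+\gamma\big((1-w)I+wF\big).$$
This operator is nonexpansive for $\|\cdot\|$ and has a fixed point in $C$, whose diameter is at most $R$. Thus (H0) holds.

If $s_k(x)\ge2t$, then
$$F_i(x)=x_i+t/d\qquad(i>k).\tag{4.3}$$
In that case $Tx$ does not depend on the order of the last $d-k$ coordinates.

We build the ordering as the method runs. Put $\alpha=9t/R\le1/2$. Suppose that a center $y$ is announced while $r$ coordinates are still unlisted. Append to the list the $\lceil\alpha r\rceil$ of them on which $y$ is largest. The $k$ listed coordinates now carry mass $s_k(y)\ge\alpha R/3=3t$. Hence $s_k\ge2t$ throughout $C\cap B_t(y)$, and the call can be answered consistently with every completion of the list.

Treat the output $y$ after $M-1$ calls in the same way. At least $(1-\alpha)^Md-M$ coordinates remain unlisted. By (4.3) and conservation of mass,
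$$\|y-Ty\|\ge2wt\big((1-\alpha)^M-M/d\big)-(1-\gamma)R.$$
Since $1-\alpha\ge e^{-2\alpha}$, this exceeds $\varepsilon$ when $d$ is large and $\gamma$ is close to $1$.

It remains to check smoothness. For $x\in C$, the norm $|D^pF(x)[u,\dots,u]|_1$ is the total variation, in $i$, of the product
$$(1-i/d)\cdot\psi^{(p)}(s_i(x))\cdot s_i(u)^p.$$
The sequence $s_i(x)$ is monotone. The supremum and the variation of the three factors are therefore bounded by $1$, $O(t^{1-p})$ and $p|u|_1^p$, respectively. So this norm is $O(t^{1-p}|u|_1^p)$, and Taylor's formula gives the bound in (H3). A smooth extension to $X$ is obtained by composing with a bounded linear projection onto $\mathbb R^d$. □

**Theorem 4.4.** *Assume (H2$_1$), and let $0<\varepsilon\le t\le R/18$. Then*
$$N_X(R,t,\varepsilon)\asymp\frac Rt\log\frac{2t}\varepsilon,\qquad N_X(R,t,0)=\infty.$$

*Proof.* Write $N=N_X(R,t,\varepsilon)$, which is finite and obeys the upper bound by Theorem 3.3(ii). Lemma 4.3, with $w=1$ and $M=N+1$, forces $N+1\ge\frac R{18t}\log\frac{2t}\varepsilon$. Since $N\ge1$, the lower bound follows. For $\varepsilon=0$, the lemma applies to every $M$. □

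**Corollary 4.5.** *For a Banach lattice $X$, the following are equivalent.*

*(i) $X$ is superreflexive.*

*(ii) For some equivalent norm, $N_X(R,t,0)<\infty$ for all $R,t>0$.*

*(iii) For some equivalent norm, $N_X(R,t,t)=o(R/t)$ as $R/t\to\infty$.*

*Proof.* A superreflexive space has an equivalent $q$-uniformly convex norm for some $q<\infty$ [17]. Proposition 3.1 and Theorem 3.3 then give (ii) and (iii). A Banach lattice that is not superreflexive satisfies (H2$_1$) [13, Section 1.f], and (H2$_1$) is preserved by equivalent renorming [8]. Theorem 4.4 then excludes (ii) and (iii). □

## 5. Smooth Operators via Taylor Models

Assume (H3). A *Taylor call* at $y\in C$ returns $P_y$ on $C$. For $p=2$, it evaluates $T$ and its derivative at one point. Let $N_X^p(R,\Lambda,\varepsilon)$ be defined as in Definition 2.1, with Taylor calls, for operators satisfying (H3), and with $\Lambda$ known to the method.

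A ball call of any radius determines the Taylor call at its center, by differentiation along segments. Lower bounds for ball calls thus apply here too. For the upper bound, we need a replacement for Proposition 3.1.

**Lemma 5.1.** *Assume (H3). Let $x,y\in C$, $\lambda>0$, $Gz=z-x+\lambda Az$ and $e=\|y-J_\lambda x\|$. Suppose that $8\lambda\Lambda\tau^{p-1}\le1$ and $0<\delta\le\tau$. Without knowing $e$, one can find $z\in C$ with $\|Gz\|\le\delta$ in*
$$O\big(1+e/\tau+\log\log(4\tau/\delta)\big)$$
*Taylor calls.*

*Proof.* For $\sigma\in[0,1]$, let $G_\sigma z=(1-\sigma)(z-y)+\sigma Gz$. Its zero is $\zeta_\sigma=J_{\sigma\lambda}((1-\sigma)y+\sigma x)$, and (2.3) gives $\|z-\zeta_\sigma\|\le\|G_\sigma z\|$. Taking $z=\zeta_1$ shows that $\|\zeta_\sigma-y\|\le2e$. For $0\le\sigma'<\sigma$, it follows that
$$\|\zeta_\sigma-\zeta_{\sigma'}\|\le\|G_{\sigma'}\zeta_\sigma\|=(1-\sigma'/\sigma)\|\zeta_\sigma-y\|\le2e(1-\sigma'/\sigma).\tag{5.1}$$

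A *$(\sigma,\rho)$-step* from $z$ makes one call at $z$ and replaces $T$ by $P_z$ in $G_\sigma$. It selects a point $z^+\in C\cap B_\rho(z)$ at which this model has norm at most $\sigma\lambda\Lambda\rho^p$, and it fails if there is none. The step succeeds if $\|z-\zeta_\sigma\|\le\rho$, since $\zeta_\sigma$ is then admissible. Every successful step satisfies
$$\|G_\sigma z^+\|\le2\sigma\lambda\Lambda\rho^p\le\sigma(\rho/\tau)^{p-1}\rho/4.\tag{5.2}$$

A *trial of length $m$* starts at $y=\zeta_0$ and takes the steps
$$\sigma_i=(i/m)^{p-1},\qquad\rho_i=m\tau/i,\qquad i=1,\dots,m.$$
For these parameters, the bound in (5.2) equals $\rho_i/4$. Suppose that $m\tau\ge4pe$. Then (5.1) gives $\|\zeta_{\sigma_i}-\zeta_{\sigma_{i-1}}\|\le2e(p-1)/i\le\rho_i/2$, where $\sigma_0=0$. The error inherited from the previous step is zero for $i=1$, and at most $\rho_{i-1}/4\le\rho_i/2$ for $i\ge2$. So the whole trial succeeds.

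Run trials of lengths $1,2,4,\dots$ until one succeeds. This costs $O(1+e/\tau)$ calls and gives $\|Gz\|\le\tau/4$. From then on, a bound $\|Gz\|\le\rho$ permits a $(1,\rho)$-step, which replaces $\rho/\tau$ by at most $(\rho/\tau)^p$. The accuracy $\delta$ is reached after $O(\log\log(4\tau/\delta))$ such steps. □

**Theorem 5.2.** *Let $p\ge2$, $2\le q\le\infty$ and $0<\varepsilon\le R/2$. Put*
$$\nu=p+\frac{p-1}q,\qquad Q=\min\Big\{\frac R\varepsilon,\ \Big(\frac{\Lambda R^p}\varepsilon\Big)^{1/\nu}\Big\}.$$

*(i) Under (H1$_q$), $N_X^p(R,\Lambda,\varepsilon)\lesssim(1+Q)\log\log(16+Q)$. In particular, this holds with $\nu=p$ in every Banach space.*

*(ii) Under (H2$_q$) if $q<\infty$, or (H2$_1$) if $q=\infty$, we have $N_X^p(R,\Lambda,\varepsilon)\gtrsim1+Q$.*

*Proof.* (i) The bound $O(R/\varepsilon)$ follows from (2.4), so we treat the other term of $Q$. Write $B^\mu z=z-x_0+\mu Az$. We double $\mu$ repeatedly while maintaining a point $z\in C$ with
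$$\|B^\mu z\|\le R.\tag{5.3}$$
By (2.3), such a point has $\|z-x_0\|\le3R$. Hence $\|Az\|\le4R/\mu$, and we stop once $\mu\ge4R/\varepsilon$. For the initial value $\mu=(8\Lambda R^{p-1})^{-1}$, Lemma 5.1 with $y=x_0$ and $\tau=\delta=R$ gives (5.3) in $O(1)$ calls.

Suppose that $z_0$ satisfies (5.3) for $\mu/2$. Then
$$\|B^\mu z_0\|=\|2B^{\mu/2}z_0-(z_0-x_0)\|\le5R.$$
Let $n$ be the least positive multiple of $10$ with $n^\nu\ge80\mu\Lambda R^{p-1}$, and set
$$\tau=Rn^{-1-1/q},\qquad\delta=Rn^{-3}.$$
Let $(z_k)$ be the exact path of Lemma 3.2 for $B^\mu$. That lemma and Hölder's inequality give
$$\sum_ke_k\le5Kn\tau.\tag{5.4}$$

We compute approximations $\tilde z_k$ for $k\le9n/10$, starting with $\tilde z_0=z_0$. Given $\tilde z_{k-1}$, consider
$$G^kz=\frac{B^\mu z+(n-k)(z-\tilde z_{k-1})}{n-k+1}.$$
This operator has the form required by Lemma 5.1, with $\lambda=\mu/(n-k+1)\le10\mu/n$. The choice of $n$ ensures that $8\lambda\Lambda\tau^{p-1}\le1$. We use the lemma to obtain $\|G^k\tilde z_k\|\le\delta$.

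By (2.3), the zero of $G^k$ is within $\delta$ of $\tilde z_k$, and within $\|\tilde z_{k-1}-z_{k-1}\|$ of $z_k$. Induction gives $\|\tilde z_k-z_k\|\le k\delta$.

To choose the starting point in Lemma 5.1, form the prediction $z_0+v_0$ if $k=1$, and $2\tilde z_{k-1}-\tilde z_{k-2}$ otherwise. It is within $e_k+4n\delta$ of the zero of $G^k$. Start from a point of $C$ that is nearest to the prediction up to an additive error $\delta$. Its distance from the zero is at most
$$2e_k+9n\delta\le2e_k+9\tau.$$
By (5.4) and $\tau/\delta\le n^2$, the whole stage costs $O(n\log\log n)$ calls, including one call to compute $v_0$.

At $k=9n/10$, using $\|v_k\|\le5R/n$, we get
$$\|B^\mu\tilde z_k\|\le\frac n{10}\Big(\frac{5R}n+2n\delta\Big)+n\delta\le R.$$
This restores (5.3). Finally, $n\asymp(\mu\Lambda R^{p-1})^{1/\nu}$ grows geometrically from stage to stage, and every stage has $\mu<8R/\varepsilon$. Summing the costs proves (i).

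(ii) Suppose first that $q<\infty$. Fix a smooth function $\varphi_0$ with $\varphi_0=0$ on $(-\infty,2]$, $0\le\varphi_0'\le1$, and $\varphi_0'=1$ on $[3,\infty)$. For $M\ge1$ and $w\in(0,1]$, set
$$t=\frac R{12M^{1+1/q}},\qquad\varphi(r)=t\varphi_0(r/t),$$
$$Sx=\big(4Mt,\varphi(x_1),\dots,\varphi(x_{M-1})\big),\qquad F=(1-w)I+wS.$$
The map $F$ is nonexpansive. Its fixed point lies in $[0,4Mt]^M$, so it has norm at most $R/3$. Condition (a) of Lemma 4.1 holds with $a=1-w$. Condition (c) follows from $|x_i|\le|x_{i-1}|+|(x-Sx)_i|$ for $i\ge2$.

Since $\varphi(r)\ge r-3t$, we have
$$x_M\ge4Mt-3(M-1)t-|x-Sx|_1.$$
If $x_M\le t$, then $|x-Sx|_1\ge Mt$, and hence $|x-Sx|_q\ge tM^{1/q}$. Thus (b) holds with $\varepsilon_0=wR/(12M)$.

Apply Taylor's formula coordinatewise and use $|(|u_i|^p)_i|_q\le|u|_q^p$. The operators built in Lemma 4.1, extended to $X$ through a bounded projection, then satisfy (H3) with constant $c_p'wt^{1-p}$. Choose $w=\min\{1,\Lambda t^{p-1}/c_p'\}$. At least $M$ calls are therefore needed whenever
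$$\varepsilon<c\min\{R/M,\ \Lambda R^pM^{-\nu}\},\tag{5.5}$$
where $c>0$ depends only on $p$.

For $q=\infty$, apply Lemma 4.3 with $t=R/(18M)$ and $w=\min\{1,\Lambda t^{p-1}/c_p\}$. This gives (5.5) with $\nu=p$. In both cases, (5.5) and the trivial bound of one call prove (ii). □

## 6. Consistency Check

Let $X$ be an infinite-dimensional Hilbert space. The radial projection onto a ball is then the metric projection, and monotonicity of $A$ gives (2.2) with $q=2$ and $K=1$. Inequality (3.1) becomes
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-t^2,$$
which is the estimate of [14] and the quadratic case of [7, Theorem 3.3]. Formula (1.2) reads
$$N_X(R,t,\varepsilon)\asymp\min\Big\{\Big(\frac Rt\log\frac R\varepsilon\Big)^{2/3},\ \Big(\frac Rt\Big)^2\Big\}.$$
The exponent $2/3$ agrees with the one found for convex minimization in [4].

In Theorem 5.2, the value $q=2$ gives $1/\nu=2/(3p-1)$. This is the exponent of [11, 21, 22], and we claim no improvement on those results in Hilbert space. Outside it, for $p=2$, the optimal exponent is $2/5$ in $L_r$ for $1<r<2$, is $r/(2r+1)$ in $L_r$ for $2<r<\infty$, and is $1/2$ in $\ell_1$ and $\ell_\infty$.

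## 7. Discussion: The Remaining Spaces and Special Domains

Our upper bounds use the convexity of the given norm, while our lower bounds use its finite-dimensional subspaces. These do not always match. We do not know whether acceleration is possible for every equivalent norm on a Hilbert space, or whether Corollary 4.5 extends beyond lattices. Nor do we know whether the doubly logarithmic factor in Theorem 5.2 is ever necessary.

Definition 2.1 takes the worst case over domains, and special domains can be easier. Suppose that $T$ is a strict contraction of all of $\ell_\infty^d$, and use the coordinatewise projection in (1.1). If the step from $x$ gives $z\ne x^*$, choose $i$ with $|z_i-x_i^*|=\|z-x^*\|$, say with $z_i<x_i^*$. Then $(Tz)_i>z_i$, which forces $z_i=x_i+t$. Consequently
$$\|z-x^*\|\le\|x-x^*\|-t,$$
and $\lceil R/t\rceil$ steps find the exact fixed point. The logarithm of Theorem 4.4 is therefore absent in this case.

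## 8. Conclusion

The Ball-Picard step extends to all nonexpansive operators in $q$-uniformly convex spaces. When $\ell_q$ is finitely representable in the space, the plain method has optimal order for exact fixed points. Used as a corrector along the path of Lemma 3.2, the same step attains the optimal order in the rest of the range $\varepsilon\le t\le R/18$. When $\ell_1$ is finitely representable, no deterministic method achieves acceleration or a uniform termination bound over all convex domains. In both settings, the same path yields higher-order methods with optimal exponents.
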